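\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\hS}{\widehat{\boldsymbol{\Sigma}}}
\newcommand{\mPi}{\boldsymbol{\Pi}}
\newcommand{\mXi}{\boldsymbol{\Xi}}
\newcommand{\mTh}{\boldsymbol{\Theta}}
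\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\lost}{lost}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Robust Sub-Gaussian Covariance Estimation in Schatten Norms\\ and a Computational Threshold at $p=4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient algorithms appear to need $\eps^2d^2$ samples to estimate a $d$-dimensional covariance in every direction when an $\eps$ fraction of the data is corrupted. We determine how much can be learned from fewer. For every sub-Gaussian distribution and every $n=\Omega(d)$, we give a polynomial-time estimator which is accurate in all but $O(\eps^2d^2/n)$ directions. We also show that an adversary can hide this many directions from low-degree polynomial tests, up to logarithmic factors, even for Gaussian data. Together, the two results locate a threshold among relative Schatten-$p$ norms. For $p\le4$ and $n\le d^2$, our estimator attains the minimax rate $\eps+\sqrt{d/n}$ up to a constant. For $p>4$ and $n\ll\eps^2d^2$, it pays an additional $(\eps^2d/n)^{1/p}$, which exhaustive search avoids and our lower bound matches. The lower bound uses dependent outliers, and rests on a four-moment theorem for the principal angles between a random subspace and a hidden coordinate subspace.
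\end{abstract}

\section{Introduction}

We study what an efficient algorithm can learn about a covariance matrix from a corrupted sample that is too small for it to learn everything. The input is $n$ draws from a sub-Gaussian distribution on $\R^d$ with covariance $\Sig$, of which $\eps n$ have been replaced by an adversary. Exhaustive search approximates $\Sig$ in the Loewner order once $n=\Omega(d)$, but efficient algorithms appear to require that
\[\Lambda:=\frac{\eps^2d^2}{n}\]
be small \cite{DKS17,MW21,DHPT24b}. Jambulapati, Li and Tian \cite{JLT20} showed that one feature of $\Sig$, an approximate top eigenvector, can nonetheless be found efficiently from a number of samples linear in $d$. We ask about the rest of the matrix, in two ways.

\textbf{Problem 1: Counting lost directions.} For an estimate $\hS\succ0$, let $\lost(\hS)$ be the number of eigenvalues of $\hS^{-1/2}\Sig\hS^{-1/2}$ outside $[\frac12,2]$. On some subspace of codimension $\lost(\hS)$, the estimate gives every variance to within a factor of two. How small can an efficient algorithm make this number? We show that the answer is $\Lambda$, up to logarithmic factors, with hardness measured by low-degree tests.

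\textbf{Problem 2: Estimation in Schatten norms.} The relative Schatten-$p$ error
\[\err_p(\hS):=d^{-1/p}\,\norm{\hS^{-1/2}\Sig\hS^{-1/2}-\id}_p\]
is an affine-invariant loss which moves from the average direction at $p=1$ to the worst direction at $p=\infty$. For which $p$ can the statistically optimal error be reached efficiently? We show that the boundary is $p=4$.

\subsection{Previous work}

\textbf{Robust covariance estimation and PCA.} The first efficient robust covariance estimators assumed Gaussianity or other structure in the moments \cite{DKK19,LRV16,KSS18}. The work \cite{JLT20} asked which properties of $\Sig$ can be learned under sub-Gaussianity alone, and used Schatten norms to limit how many large eigendirections the outliers can create. Its PCA guarantee was later obtained in nearly-linear time without a spectral gap \cite{DKPP23}, and extended to several components \cite{JKL24}. These results concern the leading part of the spectrum.

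For the whole matrix, Diakonikolas, Hopkins, Pensia and Tiegel showed that sum-of-squares certificates transfer from Gaussian to sub-Gaussian data via Talagrand's comparison theorem \cite{DHPT24a}. We use this idea. Their subsequent paper \cite{DHPT24b} is the closest to ours. For any $\xi>0$ it approximates $\Sig$ spectrally from $\widetilde O(\eps^2d^{2+2\xi}+d^{1+\xi})$ samples in time $n^{O(1/\xi)}$. It bounds operator norms through Schatten norms of large order $p$, using graph matrices and losing a factor $d^{O(1/p)}$. A fast estimator for $\eps\ll d^{-1/2}$ appears in \cite{DHK25}. All of these full-matrix guarantees require $\Lambda\lesssim1$. Our subject is the regime $\Lambda\gg1$.

\textbf{Computational lower bounds.} The lower bounds of \cite{DKS17,MW21,DHPT24b} hide a single direction using independent samples. Ours hides many, using outliers which depend on each other and on the inliers. Dependence is known to help the adversary information-theoretically in robust mean testing \cite{CHL23}. Our construction is in the spirit of quiet spectral planting \cite{BKW20}. Invariant theory and almost orthogonal bases were used for low-degree bounds in \cite{KMW24,CGGV25}, and the polynomials we estimate are combinations of the Jacobi polynomials of \cite{JC74}.

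Failure of polynomials of polylogarithmic degree is a standard form of evidence against polynomial-time algorithms \cite{Hop18,KWB19}. It is not a proof of hardness, and there are problems where the prediction is wrong \cite{ZSWB22,JV26}. Our claims of computational optimality are relative to this heuristic. The theorems themselves are unconditional.

\subsection{Our results}

\textbf{An estimator for every sample size.} The error of our estimator splits into a part of the optimal size in operator norm and a part bounded in Schatten-$4$ norm.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:model}, let $\eps$ and $d/n$ be below a sufficiently small constant. With probability at least $1-e^{-d}$, Algorithm~\ref{alg:filter} runs in time polynomial in $n$ and outputs $\hS\succeq(1-O(\eps\log\eps^{-1}+\sqrt{d/n}))\Sig$ such that, for some symmetric $\m A$ and $\m B$,
\[\hS^{-1/2}\Sig\hS^{-1/2}=\id+\m A+\m B,\qquad\norm{\m A}_\infty=O\big(\eps+\sqrt{d/n}\big),\qquad\norm{\m B}_4^4=O(\eps^2+\Lambda).\]
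\end{theorem}

\begin{corollary}\label{cor:rates}
In the same event, $\lost(\hS)=O(\Lambda)$. If $n\le d^2$, then simultaneously for all $p$,
\[\err_p(\hS)=\begin{cases}O\big(\eps+\sqrt{d/n}\big)&1\le p\le4,\\[2pt]
O\big(\eps+\sqrt{d/n}+d^{-1/p}\min(\Lambda^{1/p},\Lambda^{1/4})\big)&4<p\le\infty.\end{cases}\]
\end{corollary}

No estimator, efficient or not, improves on the first rate by more than a constant over the class of sub-Gaussian distributions (Appendix~\ref{app:conc}).

\textbf{A matching lower bound.} Let $\QQ$ be the law of an $n\times d$ standard Gaussian matrix.

\begin{theorem}\label{thm:lower}
Let $D$ be at least a sufficiently large constant, $\eps\le\frac1{100}$, $n\ge D^{32}d$, and let $k$ be an integer with $1\le k\le\Lambda/D^{32}$. There is a distribution $\PP$ on $\R^{n\times d}$ with the following properties.
\begin{enumerate}
\item Every polynomial $f$ of degree at most $D$ satisfies $|\E_\PP f-\E_\QQ f|\le D^{-1}\sqrt{\Var_\QQ f}$.
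\item Suppose an estimator achieves $\lost(\hS)\le k/3$ with probability $0.9$ from $n$ $\eps$-corrupted samples of $\mathcal N(0,\Sig)$, for every $\Sig\succ0$ and every adversary. Then a polynomial-time test calling it once distinguishes $\PP$ from $\QQ$, with success probability at least $0.88$ under each.
\end{enumerate}
\end{theorem}

Taking $D$ polylogarithmic matches the bound $\lost(\hS)=O(\Lambda)$. Since $\err_p(\hS)\ge\frac12(\lost(\hS)/d)^{1/p}$, it also matches the term $(\Lambda/d)^{1/p}$ in Corollary~\ref{cor:rates}.

For example, let $\eps=d^{-a}$ with $0<a<\frac14$, and $n=d/\eps^2$. Exhaustive search attains $\err_p=O(\eps\log\eps^{-1})$ for all $p$, by fitting trimmed variances in every direction (cf.\ \cite[Appendix B]{JLT20}). Our results place the efficiently attainable error at
\[\Theta(\eps)\quad\text{for }p\le4,\qquad\qquad\widetilde\Theta(\eps^{4/p})\quad\text{for }p>4.\]

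\section{Preliminaries}

\textbf{General notation.} Matrices are in bold, $\norm{\cdot}_p$ is the Schatten-$p$ norm, and $\ip{\cdot}{\cdot}$ is the entrywise bilinear pairing of vectors, matrices or tensors, with Euclidean norm $\norm{\cdot}_2$. A \emph{Gaussian matrix} has independent $\mathcal N(0,1)$ entries. Implied constants depend only on the parameter $c$ below. As usual, we use real arithmetic and treat explicitly bounded semidefinite programs as solvable in polynomial time.

\textbf{Distributions.} A random vector $X$ has sub-Gaussian proxy $\boldsymbol\Gamma$ if $\E e^{\ip vX}\le e^{v^\top\boldsymbol\Gamma v/2}$ for all $v$. We work in the model of \cite{JLT20}.

\begin{assumption}[Corruption model]\label{as:model}
The vectors $Y_1,\dots,Y_n\in\R^d$ are i.i.d.\ with mean zero, covariance $\id$ and sub-Gaussian proxy $c\id$, and $\Sig\succ0$. An adversary who sees all of these chooses a partition $[n]=G\cup B$ with $|B|\le\eps n$. We observe $X_i=\Sig^{1/2}Y_i$ for $i\in G$, and vectors $X_i$ of the adversary's choice for $i\in B$.
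\end{assumption}

\begin{fact}[Talagrand's comparison; see {\cite[Section 8.6]{Ver18}}]\label{fact:tal}
Let $Y$ have sub-Gaussian proxy $c\id$, let $g$ be a standard Gaussian vector of the same dimension, and let $\phi\le\norm\cdot_2$ be a seminorm. For $s\geq 0$, with probability at least $1-2e^{-s^2}$ we have $\phi(Y)=O(\E\phi(g)+s)$.
\end{fact}

\begin{fact}[Decoupling]\label{fact:dec}
Let $\m G,\m G'$ be independent Gaussian matrices, $\phi$ a vector-valued bilinear map, and $\Psi$ convex. Then $\E\Psi(\phi(\m G,\m G)-\E\phi(\m G,\m G))\le\E\Psi(2\phi(\m G,\m G'))$.
\end{fact}
This is Jensen's inequality: the matrices $\m G_\pm=(\m G\pm\m G')/\sqrt2$ are independent and Gaussian, and the argument on the left equals $\E[2\phi(\m G_+,\m G_-)\mid\m G]$.

\textbf{Pseudo-expectations.} A degree-$4$ pseudo-expectation is a linear functional $\pE$ on polynomials of degree at most $4$ with $\pE1=1$ and $\pE f^2\ge0$ whenever $\deg f\le2$. It satisfies a quadratic identity $g=0$ if $\pE[fg]=0$ whenever $\deg f\le2$. The Cauchy--Schwarz inequality holds under $\pE$ for vectors of polynomials of degree at most $2$.

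\textbf{Pairings.} Let $\cM_t$ be the set of pairings of $[2t]$, so $|\cM_t|\le t^t$, and let $\iota=\{\{1,2\},\{3,4\},\dots\}$. We write $|\pi\vee\sigma|$ for the number of connected components of the union of $\pi$ and $\sigma$. Then $\dist(\pi,\sigma):=t-|\pi\vee\sigma|$ is the least number of transpositions taking $\pi$ to $\sigma$, so it is a metric. Wick's formula for chi-squared moments gives, for $z\ge0$,
\begin{equation}\label{eq:count}\sum_{\sigma\in\cM_t}z^{\dist(\pi,\sigma)}=\prod_{j=0}^{t-1}(1+2jz)\le e^{t^2z}.\end{equation}
For symmetric $\m M$, the tensor $\m M^{\otimes\pi}$ has entries $\prod_{\{s,s'\}\in\pi}\m M_{i_si_{s'}}$, and $\m M^{\otimes t}:=\m M^{\otimes\iota}$. A tensor is \emph{traceless} if contracting any two of its slots gives zero.

\begin{fact}[Orthogonal invariants; see {\cite[Chapter 5]{GW09}}]\label{fact:fft}
The orthogonally invariant tensors of order $2t$ are spanned by $\{\id^{\otimes\pi}\}_{\pi\in\cM_t}$, and those of odd order vanish.
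\end{fact}

\section{Robust covariance estimation via filtering}\label{sec:filter}

Our algorithm whitens the data by its current estimate and asks whether a small subset of the points has too much Schatten-$4$ mass in its large eigenvalues. We first give a semidefinite relaxation of this question. In this section and the next, set
\[\kappa:=d\sqrt n+n,\qquad m:=\Big\lceil\max\Big(\eps n,\frac{dn}\kappa\Big)\Big\rceil,\qquad\beta:=\sqrt{m\kappa},\qquad\theta:=\frac{m+d}{2\beta}.\]
These definitions give
\begin{equation}\label{eq:params}m\le\eps n+2d\le n,\qquad dn\le\beta^2\le\eps n\kappa+3dn,\qquad\theta\le1.\end{equation}

The variables of the relaxation are $w\in\R^n$ and $\m U,\m V,\m K\in\R^{d\times d}$. Write $|w|:=\sum_iw_i$ and $\m P:=\theta\m V\m V^\top+\m K\m K^\top$. Let $\cK$ be the set of degree-$4$ pseudo-expectations satisfying the identities $w_i^2=w_i$ and $\m U\m V^\top=\m P$, together with
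\begin{equation}\label{eq:constraints}\pE|w|^2\le m^2,\qquad\pE\norm{\m U}_2^4\le1,\qquad\pE\norm{\m V\m V^\top}_2^2\le1,\qquad\pE[|w|\Tr\m P]\le m/\theta.\end{equation}
All moments are polynomially bounded on $\cK$. For $y=(y_1,\dots,y_n)\in(\R^d)^n$, define
\[\val(y):=\max_{\pE\in\cK}\sum_{i\in[n]}y_i^\top\m Q_iy_i,\qquad\text{where }\m Q_i:=\pE[w_i\m P].\]
Finally, let $\mathcal C$ be the convex set of sums $\m A+\m B$ of symmetric matrices with $\norm{\m A}_\infty\le\theta$ and $\norm{\m B}_4\le1$.

\begin{lemma}\label{lem:relax}
The relaxation has the following properties.
\begin{enumerate}
\item We have $0\preceq\m Q_i\preceq\id$. Hence $\sqrt{\val}$ is a seminorm on $\R^{nd}$ bounded by the Euclidean norm.
\item For every $\m L\in\R^{d\times d}$, $\val(\m Ly_1,\dots,\m Ly_n)\le\norm{\m L}_\infty^2\val(y)$.
\item If $\val(y)<b/2$, then $\sum_{i\in S}y_iy_i^\top\in b\,\mathcal C$ for every $S\subseteq[n]$ with $|S|\le m$.
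\end{enumerate}
\end{lemma}
\begin{proof}
For a unit vector $v$, both $w_iv^\top\m Pv$ and $(1-w_i)v^\top\m Pv$ are sums of squares modulo $w_i^2=w_i$. Thus $0\le v^\top\m Q_iv\le\pE\ip{\m U^\top v}{\m V^\top v}\le1$, by Cauchy--Schwarz and \eqref{eq:constraints}.

For the second claim, scale so that $\norm{\m L}_\infty\le1$ and substitute $(\m L^\top\m U,\m L^\top\m V,\m L^\top\m K)$ for $(\m U,\m V,\m K)$. This preserves the identities and lowers each polynomial in \eqref{eq:constraints} by a sum of squares, modulo $w_i^2=w_i$. It therefore maps $\cK$ into itself, and it replaces $\m Q_i$ by $\m L^\top\m Q_i\m L$.

For the third, let $(\lambda_j,v_j)$ be the eigenpairs of $\sum_{i\in S}y_iy_i^\top$ with $\lambda_j\ge\theta b$. It suffices to show $\sum_j\lambda_j^4<b^4$. Otherwise the numbers $s_j:=\min(\lambda_j/b,1)\in[\theta,1]$ have $\sum_js_j^4\ge1$. Some set $J$ then has $\sum_{j\in J}s_j^4\in[\frac12,1]$: take one term of size at least $\frac12$ if there is one, and otherwise add terms greedily. Let $w$ be the indicator of $S$, and
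\[\m V=\sum_{j\in J}s_jv_jv_j^\top,\qquad\m U=\m V^2,\qquad\m K=(\m V^3-\theta\m V^2)^{1/2}.\]
Here $\m P=\m V^3$ has trace at most $1/\theta$, so evaluation at this point belongs to $\cK$. Its objective value is $\sum_{j\in J}s_j^3\lambda_j\ge b/2$, a contradiction.
\end{proof}

The main work, done in Section~\ref{sec:cert}, is to bound the value on clean data.

\begin{proposition}\label{prop:clean}
For a constant $C_1$, we have $\val(Y_1,\dots,Y_n)\le C_1\beta$ with probability at least $1-2e^{-d-3}$.
\end{proposition}

Algorithm~\ref{alg:filter} combines the relaxation with the usual soft downweighting rule (see \cite{DHL19,JLT20}).

\begin{algorithm}[ht]
\caption{$\mathsf{SchattenFilter}(\{X_i\}_{i\in[n]},\eps)$}\label{alg:filter}
\begin{algorithmic}[1]
\STATE $a_i\gets1$ for all $i\in[n]$
\LOOP
\STATE $\hS\gets\frac1n\sum_ia_iX_iX_i^\top$, and $y_i\gets\sqrt{a_i}\,\hS^{-1/2}X_i$ for all $i$
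\STATE Compute $\val(y)$ and matrices $\{\m Q_i\}$ attaining it
\STATE \textbf{if} $\val(y)\le4C_1\beta$ \textbf{then return} $\hS$
\STATE $\tau_i\gets X_i^\top\hS^{-1/2}\m Q_i\hS^{-1/2}X_i$ for all $i$, and $\tau_{\max}\gets\max\{\tau_i:a_i>0\}$
\STATE $a_i\gets(1-\tau_i/\tau_{\max})a_i$ for all $i$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on the events of Proposition~\ref{prop:clean} and of Lemma~\ref{lem:conc} in Appendix~\ref{app:conc}. They fail with total probability at most $6e^{-d-3}\le e^{-d}$. We show inductively that
\begin{equation}\label{eq:inv}\sum_{i\in G}(1-a_i)\le\sum_{i\in B}(1-a_i).\end{equation}
Suppose this holds at the start of an iteration. Let $z_i:=1-a_i$ on $G$ and $z_i:=1$ on $B$, so that $\sum_iz_i\le2|B|$. Lemma~\ref{lem:conc} gives
\[\hS\succeq\Sig^{1/2}\Big(\frac1n\sum_i(1-z_i)Y_iY_i^\top\Big)\Sig^{1/2}\succeq\Big(1-O\big(\eps\log\eps^{-1}+\sqrt{d/n}\big)\Big)\Sig\succeq\frac12\Sig.\]
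Hence $\m L:=\hS^{-1/2}\Sig^{1/2}$ has $\norm{\m L}_\infty^2\le2$, and Lemma~\ref{lem:relax} gives $\sum_{i\in G}a_i\tau_i\le2C_1\beta$. If the algorithm does not return, then $\sum_ia_i\tau_i=\val(y)>4C_1\beta$. So Line 7 removes more weight from $B$ than from $G$, which preserves \eqref{eq:inv}. Each update sets a new weight to zero, so there are at most $n$ updates.

At termination, expanding $\id=\frac1n\sum_iy_iy_i^\top$ gives
\[\id-\m L\m L^\top=\m L\Big(\frac1n\sum_iY_iY_i^\top-\id\Big)\m L^\top-\frac1n\m L\Big(\sum_iz_iY_iY_i^\top\Big)\m L^\top+\frac1n\sum_{i\in B}y_iy_i^\top.\]
The first term has operator norm $O(\sqrt{d/n})$. The vector $z/2$ is a convex combination of indicators of sets of size at most $m$. So Lemma~\ref{lem:relax}, applied to $Y$ and to $y$, places the other two terms in $O(\beta/n)\,\mathcal C$. Thus $\hS^{-1/2}\Sig\hS^{-1/2}=\m L\m L^\top=\id+\m A+\m B$, where by \eqref{eq:params},
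\[\norm{\m A}_\infty=O\Big(\sqrt{\frac dn}+\frac{m+d}n\Big)=O\Big(\eps+\sqrt{\frac dn}\Big),\qquad\norm{\m B}_4=O\Big(\frac\beta n\Big)=O\Big((\eps^2+\Lambda)^{1/4}+\sqrt{\frac dn}\Big).\]
Moving a scalar multiple of $\m B$ into $\m A$ removes the last $\sqrt{d/n}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
We may assume $\norm{\m A}_\infty\le\frac14$. By Weyl's inequality, $\lost(\hS)\le4^4\norm{\m B}_4^4=O(\eps^2+\Lambda)$. As $\lost(\hS)$ is an integer and $\eps$ is small, it is $O(\Lambda)$. Now let $n\le d^2$, so $\eps^2\le\Lambda$. The case $p\le4$ follows from $\err_p\le\err_4$ and $(\Lambda/d)^{1/4}=(\eps\sqrt{d/n})^{1/2}\le\eps+\sqrt{d/n}$. For $p>4$, use $\norm{\m B}_p\le\norm{\m B}_4$ and $\norm{\m B}_p\le\norm{\m B}_4^{4/p}\norm{\m B}_\infty^{1-4/p}$, where $\norm{\m B}_\infty\le2$ because $0\preceq\m L\m L^\top\preceq2\id$.
\end{proof}

\section{A Schatten-4 certificate for clean data}\label{sec:cert}

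By Fact~\ref{fact:tal}, it is enough to study Gaussian data. For a polynomial $f$ in the program variables with random coefficients, write $\mE[f]:=\E\max_{\pE\in\cK}\pE f$. This functional is subadditive. Let $\m G,\m H$ be independent $n\times d$ Gaussian matrices with rows $g_i,h_i$, let $\m W:=\mathrm{diag}(w)$, and define
\[\m F:=\m G^\top\m W\m H,\qquad\m D:=d\,\m H^\top\m W^2\m H,\qquad\m R:=\m H^\top\m W(\m G\m G^\top-d\id)\m W\m H.\]
Then $\m F^\top\m F=\m D+\m R$. Subscripts will denote copies built from independent Gaussian matrices and the same $w$. Note that $\m F$ and $\m F^\top$ have the same law.

\subsection{Decoupled cycles}

We bound two graph matrices without logarithmic loss, by comparing their moments to those of a matrix of side $\sqrt n$.

\begin{lemma}\label{lem:cycle}
We have $\mE[\Tr(\m F_1\m F_2)]=O(\beta^2)$ and $\mE[\Tr(\m F_1\m F_2\m F_3\m F_4)]=O(\beta^4)$.
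\end{lemma}
\begin{proof}
Let $\m C^1,\dots,\m C^4$ be independent copies of $\m G\m H^\top$. The two traces are distributed as $w^\top\m M_1w$ and $(w\otimes w)^\top\m M_2(w\otimes w)$, where
\[[\m M_1]_{i,j}=\m C^1_{ij}\m C^2_{ij},\qquad[\m M_2]_{(i,k),(j,l)}=\m C^1_{ij}\m C^2_{kj}\m C^3_{kl}\m C^4_{il}.\]
Since $\pE|w|^s\le m^s$ for $s\in\{1,2\}$, it suffices to show $\E\norm{\m M_s}_\infty=O(\kappa^s)$. View $\m M_s$ as a cycle with $2s$ edges, one for each $\m C^e$, whose vertices alternate between row and column indices.

Let $\ell:=\lceil\sqrt n\rceil$. Each term of $\Tr(\m M_s\m M_s^\top)^\ell$ is a product of $2\ell$ entries. Their column indices agree along $\iota$, and their row indices agree along $\iota':=\{\{2,3\},\dots,\{2\ell,1\}\}$. Wick's formula assigns pairings $\pi_e,\sigma_e\in\cM_\ell$ to the two Gaussian factors of each $\m C^e$, and gives
\[\E\Tr(\m M_s\m M_s^\top)^\ell=\sum_{\{\pi_e,\sigma_e\}}\ \prod_ed^{|\pi_e\vee\sigma_e|}\prod_{\text{row vertices}}n^{|\iota'\vee\pi_e\vee\pi_{e'}|}\prod_{\text{column vertices}}n^{|\iota\vee\sigma_e\vee\sigma_{e'}|},\]
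where $e,e'$ are the two edges at the vertex. Now $n^{|\iota'\vee\pi_e\vee\pi_{e'}|}\le\ell^{|\iota'\vee\pi_e|}\ell^{|\iota'\vee\pi_{e'}|}$, and similarly at column vertices. After this substitution the sum factors over edges, so it is at most
\[\Big(\sum_{\pi,\sigma}\ell^{|\iota'\vee\pi|}d^{|\pi\vee\sigma|}\ell^{|\iota\vee\sigma|}\Big)^{2s}=\big(\E\Tr(\m C\m C^\top)^\ell\big)^{2s},\]
where $\m C=\m G_0\m H_0^\top$ for independent $\ell\times d$ Gaussian matrices. Given $\m H_0$, this is distributed as an $\ell\times\ell$ Gaussian matrix times $(\m H_0\m H_0^\top)^{1/2}$. The usual tail bound for Gaussian operator norms gives $(\E\norm{\m C}_\infty^{2\ell})^{1/\ell}=O(\ell(\ell+d))=O(\kappa)$. Therefore $\E\norm{\m M_s}_\infty\le(\ell\,\E\norm{\m C}_\infty^{2\ell})^{s/\ell}=O(\kappa^s)$.
\end{proof}

\subsection{Bounding the relaxation}

\begin{lemma}\label{lem:R}
We have $\rho:=\mE[\norm{\m R}_2^2]=O(\beta^4)$.
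\end{lemma}
\begin{proof}
The mean of $\m R$ over $\m H$ is $\zeta\id$, where $\zeta:=\sum_iw_i^2(\norm{g_i}_2^2-d)$. By Cauchy--Schwarz, $\mE[\zeta^2]\le2mnd$, so $\mE[\norm{\zeta\id}_2^2]\le2\beta^4$. Let $\m R^\circ:=\m R-\zeta\id$. Applying Fact~\ref{fact:dec} in $\m H$ and then in $\m G$ lets us replace $\m R^\circ$ by $4\m F_1^\top\m F_2$ inside any convex function of its coefficients. Using also the symmetry under transposition,
\[\rho\le4\beta^4+32\,\mE[\ip{\m F_1^\top\m F_1}{\m F_2^\top\m F_2}].\]
We expand
\[\ip{\m F_1^\top\m F_1}{\m F_2^\top\m F_2}=\ip{\m D_1}{\m F_2^\top\m F_2}+\ip{\m F_1^\top\m F_1}{\m D_2}-\ip{\m D_1}{\m D_2}+\ip{\m R_1}{\m R_2}.\]
The third term may be dropped, since $\ip{\m D_1}{\m D_2}$ is a sum of squares.

The first two terms have the same law. The first equals $d\sum_i\norm{\m G_2^\top(w_i\m W\m H_2h_{1,i})}_2^2$. As $\m G_2$ is independent of $\m H_1,\m H_2$, and $\E\norm{\m G_2}_\infty^2=O(n)$,
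\[\mE[\ip{\m D_1}{\m F_2^\top\m F_2}]\le O(dn)\cdot\mE[\ip{\m H_1^\top\m W\m H_1}{\m H_2^\top\m W\m H_2}].\]
With $\m N_s:=\m H_s^\top\m W\m H_s-|w|\id$, the last inner product is $d|w|^2+|w|\Tr(\m N_1+\m N_2)+\ip{\m N_1}{\m N_2}$. Each $\Tr\m N_s$ is a copy of $\zeta$, so $\mE[|w|\Tr\m N_s]\le m\sqrt{2mnd}\le dm^2+mn$. Fact~\ref{fact:dec} and Lemma~\ref{lem:cycle} give $\mE[\ip{\m N_1}{\m N_2}]=O(\beta^2)$. The first two terms thus contribute $O(d^2nm^2+dn\beta^2)=O(\beta^4)$, by \eqref{eq:params}.

For the fourth term, write $\ip{\m R_1}{\m R_2}=\ip{\m R_1^\circ}{\m R_2^\circ}+\ip{\zeta_1\id}{\m R_2}+\ip{\m R_1^\circ}{\zeta_2\id}$. Decoupling both factors and applying Lemma~\ref{lem:cycle} gives $\mE[\ip{\m R_1^\circ}{\m R_2^\circ}]=O(\beta^4)$. By Cauchy--Schwarz the other two summands contribute $O(\beta^2\sqrt\rho+\beta^4)$. We have shown $\rho=O(\beta^4+\beta^2\sqrt\rho)$. Since $\rho$ is finite, the claim follows.
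\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clean}]
Let $v:=\E\val(g_1,\dots,g_n)=\mE[\ip{\m P}{\m G^\top\m W\m G}]$. By \eqref{eq:constraints} and Fact~\ref{fact:dec}, $v\le m/\theta+2\mE[\ip{\m P}{\m F}]$. For every $\pE\in\cK$,
\[\big(\pE\ip{\m P}{\m F}\big)^2=\big(\pE\ip{\m U}{\m F\m V}\big)^2\le\pE\ip{\m V\m V^\top}{\m D+\m R}\le\frac d\theta\val(h_1,\dots,h_n)+\big(\pE\norm{\m R}_2^2\big)^{1/2}.\]
The last step used $\m P-\theta\m V\m V^\top=\m K\m K^\top$ for $\m D$, and Cauchy--Schwarz for $\m R$. Both $m/\theta$ and $d/\theta$ are at most $2\beta$, so $v\le2\beta+2(2\beta v+\sqrt\rho)^{1/2}$. Lemma~\ref{lem:R} now gives $v=O(\beta)$. Finally, the concatenation of the $Y_i$ has sub-Gaussian proxy $c\id$. Apply Fact~\ref{fact:tal} to $\sqrt{\val}$ with $s^2=d+3=O(\beta)$.
\end{proof}

\section{Hiding many directions from low-degree tests}\label{sec:lower}

We begin with intuition, which the proof does not use. To hide $k$ directions of low variance, the outliers must have variance about $1/\eps$ along them. For independent outliers this raises $\ip{X_i}{X_j}^2$ by about $k/\eps^2$ on a typical pair, which a spectral test should notice once $k\gg\sqrt\Lambda$. To reach $k\approx\Lambda$, we make the outliers more evenly spread than independent points in the remaining directions, so that the two effects cancel.

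\subsection{Planting principal angles}

Notation in this section is independent of Sections~\ref{sec:filter} and~\ref{sec:cert}. Let $m:=\lfloor\eps n\rfloor$ if $\eps n\ge100d$, and $m:=\lfloor\eps n/10^4\rfloor$ otherwise. Then $m$ and $d$ differ by a factor of at least $100$. Set
\[r:=\min(m,d),\quad\alpha:=\frac{\max(m,d)}n,\quad u:=\sqrt{\frac{\alpha(1-\alpha)r}n},\quad\chi:=\frac{(1-2\alpha)u}{\alpha(1-\alpha)},\quad\omega:=\frac{n^{1/4}}{D^5}.\]
The hypotheses of Theorem~\ref{thm:lower} imply $d\ge\sqrt n\ge D^{16}$ and $\eps n\ge D^{48}\sqrt n$. Hence, with $\eta:=D^{-3}$,
\begin{equation}\label{eq:lowerparams}r\ge\sqrt n\ge D^{16},\qquad\alpha\le\frac1{100},\qquad0\le\chi\le\frac u\alpha\le\frac1{10},\qquad\frac1\omega\le\eta,\qquad\frac rn\le\frac r{\omega^4}\le\eta.\end{equation}

For $S\subseteq[n]$ of size $m$, let $\m P_S$ be the projection onto $\R^S$, and let $O_S$ be the group of orthogonal matrices preserving $\R^S$. Throughout, $\mPi$ is an orthogonal projection of rank $d$ in $\R^n$. Its \emph{angle vector} $x\in[0,1]^r$ lists the $r$ largest eigenvalues of $\mPi\m P_S\mPi$, the squared cosines of the principal angles. Every $x$ occurs, up to order. Indeed, let $e_1,e_2,\dots$ and $e'_1,e'_2,\dots$ be the coordinate vectors in $S$ and in $S^c$, and take the span of $\sqrt{x_a}e_a+\sqrt{1-x_a}e_a'$ for $a\le r$ and of $e_a'$ for $r<a\le d$. Define
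\[\mu_a:=\frac{x_a-\alpha}u,\qquad p_j:=\sum_{a\in[r]}\mu_a^j,\qquad q_2:=p_2-r,\qquad q_3:=p_3-\chi r,\qquad q_j:=p_j\ \ (j\ne2,3).\]
Call $x$ \emph{admissible} if $|q_j|\le\omega^j$ for $j=1,2,3,4$. The same bound then holds for every $j>4$, because $|p_j|\le p_4^{j/4}$.

The planted distribution $\PP_x$ is sampled as follows.
\begin{enumerate}
\item Choose $S$ uniformly among sets of size $m$.
\item Obtain $\mPi$ by conjugating a projection with angle vector $x$ by a uniform element of $O_S$.
\item Output $\m X=\m U\m W^{1/2}$, where $\m U$ is a uniform orthonormal basis of the range of $\mPi$, and $\m W=\m G^\top\m G$ for an independent $n\times d$ Gaussian matrix $\m G$.
\end{enumerate}
If $\mPi$ is instead uniformly random, the third step outputs a sample of $\QQ$. Our main technical result is that four moments of the angles suffice to fool all low-degree polynomials.

\begin{proposition}[Four-moment theorem]\label{prop:four}
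If $x$ is admissible, then every polynomial $f$ of degree at most $D$ satisfies $|\E_{\PP_x}f-\E_\QQ f|\le D^{-1}\sqrt{\Var_\QQ f}$.
\end{proposition}

An entry $x_a$ near $1$ adds about $u^{-4}\approx n/\Lambda$ to $p_4$, and the budget for $p_4$ is about $n$. So there is room for about $\Lambda$ such entries, provided the first three moments can be repaired.

\begin{lemma}\label{lem:spectrum}
There is an admissible $x\in[0,0.91]^r$ with $k$ entries at least $0.9$.
\end{lemma}
\begin{proof}
Since $u^2=\Theta(\eps d/n)$, we have $u^{-4}\le ku^{-4}=O(n/D^{32})=O(\omega^4/D^{12})$. Take $k$ entries of $\mu$ equal to $0.9/u$, and $k':=\lfloor k(1.8/\alpha)^3\rfloor$ entries equal to $-\alpha/(2u)$. Their power sums $s_j$ satisfy
\[s_2=O\Big(\frac k{\alpha u^2}\Big)=O\Big(\frac r{D^{32}}\Big),\qquad|s_3|\le u^{-3}\le\frac{\omega^3}2,\qquad s_4\le ku^{-4}\le\frac{\omega^4}2,\]
where we used $u^2/\alpha\le r/n$. These entries have magnitude at least $1$, so $k+k'$ and $|s_1|$ are at most $s_2$.

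There remain $r':=r-k-k'$ entries. We aim for them to have first three moments $(-s_1,\,r-s_2,\,\chi r)/r'$, a triple within $O(D^{-32})$ of $(0,1,\chi)$. The mean-zero law on the two roots of $z^2-gz-1$ has moments $(0,1,g)$. So an affine image of such a law has the desired moments, and it is supported in $[-2,2]$. Rounding its masses to multiples of $1/r'$ changes the first three power sums by $O(1)$. We obtain $|q_1|,|q_2|=O(1)$, $|q_3|\le|s_3|+O(1)$ and $q_4\le s_4+16r$, so $x=\alpha+u\mu$ is admissible. Its entries lie in $[0,0.91]$ by \eqref{eq:lowerparams}.
\end{proof}

\subsection{Harmonic decomposition}

We first split polynomials in $\mPi$ into orthogonal pieces. The proof is deferred to Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:harm}
Every polynomial of degree at most $D$ in $\mPi$ can be written as $\sum_{t=0}^Df_t$, where $f_t(\mPi)=\ip{F_t}{\mPi^{\otimes t}}$ for traceless tensors $F_t$. The $f_t$ are orthogonal under $\QQ$, and the $F_t$ can be chosen so that $\E_\QQ f_t^2\ge\frac12(d/n^2)^t\norm{F_t}_2^2$.
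\end{lemma}

Next we compute planted means. Fix $S$ and $1\le t\le D$, and put $\mXi_S:=\m P_S-\frac mn\id$. The complex vectors $z_a:=e_a+\sqrt{-1}\,e'_a$, for $a\in[t]$, satisfy $z_a^\top z_b=0$ and $z_a^\top\mXi_Sz_b=\delta_{ab}$. For $\sigma\in\cM_t$, form the product tensor with $\m Oz_a$ in both slots of the $a$th pair of $\sigma$, and let $Z_\sigma$ be its average over $\m O\in O_S$. This tensor is real, traceless, $O_S$-invariant and independent of the numbering of the pairs. Moreover $\ip{Z_\sigma}{\mXi_S^{\otimes\pi}}=\delta_{\sigma\pi}$. Define
\[b_\sigma:=\ip{Z_\sigma}{\mPi^{\otimes t}}.\]
We give the variable $q_j$ \emph{weight} $j$. Since $r\ge t$, the functions $q_1,\dots,q_t$ of $x$ are algebraically independent, so a polynomial in them has well-defined coefficients.

\begin{lemma}\label{lem:b}
The function $b_\sigma$ is a polynomial of weight at most $t$ in $q_1,\dots,q_t$, the same for every $S$. The absolute values of its coefficients of weight $t$ sum to at most $(2t^2u/m)^t$. For every traceless $F$,
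\begin{equation}\label{eq:plantedmean}\E_{\PP_x}\big[\ip F{\mPi^{\otimes t}}\mid S\big]=\sum_{\sigma\in\cM_t}b_\sigma(x)\,\ip F{\mXi_S^{\otimes\sigma}}.\end{equation}
\end{lemma}
\begin{proof}
By Fact~\ref{fact:fft}, an $O_S$-invariant tensor is a combination of at most $(2t)^t$ \emph{colored pairings}, which carry $\m P_S$ or $\id-\m P_S$ on each pair. Each coefficient is an entry of the tensor, found by giving the pairs distinct indices of the appropriate colors. An entry of $Z_\sigma$ is, up to phase, the mean of a product of $2t$ coordinates of uniform unit vectors in dimension at least $m$. By H\"older's inequality its magnitude is at most $(2t-1)!!/m^t\le(t/m)^t$.

Now contract a colored pairing with $\mPi^{\otimes t}$ and expand each $\id-\m P_S$. Every resulting term is a constant times a product of traces $\Tr(\mPi\m P_S)^j=\sum_a(\alpha+u\mu_a)^j$, and such a trace is $u^jq_j$ plus terms of lower weight. Only the term with $t$ copies of $\m P_S$ reaches weight $t$, where it contributes $\pm u^t$ times a monomial. This proves the coefficient bound. Independence of $S$ follows by permuting coordinates.

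Finally, $\E_{\PP_x}[\mPi^{\otimes t}\mid S]$ is $O_S$-invariant. So it is a combination of the $\mXi_S^{\otimes\sigma}$ and of tensors carrying $\id$ on some pair, and the latter are orthogonal to traceless tensors. Pairing with $Z_\sigma$ identifies the coefficient of $\mXi_S^{\otimes\sigma}$ as $b_\sigma(x)$.
\end{proof}

\subsection{Controlling the lower-order coefficients}

The lower-weight coefficients of $b_\sigma$ involve large cancellations. We control them through an approximate eigenvalue equation. Let $\m E$ range over the $\binom n2$ antisymmetric matrices with a single entry $1$ above the diagonal and zeros elsewhere above it. Let $\partial_{\m E}$ differentiate along $s\mapsto e^{s\m E}\mPi e^{-s\m E}$, and set
\[\cL f:=\frac1{2n}\sum_{\m E}\partial_{\m E}^2f,\qquad\Gamma(f,g):=\frac1{2n}\sum_{\m E}\partial_{\m E}f\,\partial_{\m E}g.\]
We have $\sum_{\m E}\m E^2=-(n-1)\id$. On two tensor slots, $\sum_{\m E}\m E\otimes\m E$ acts as $\m M\mapsto\Tr(\m M)\id-\m M^\top$, so on a traceless tensor it swaps the slots and changes the sign. Applying this to $Z_\sigma$ gives
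\begin{equation}\label{eq:eigen}(\cL+t)b_\sigma=\frac tn\,b_\sigma-\frac1n\sum_{1\le s<s'\le2t}b_{(s\,s')\sigma}.\end{equation}
The action of $\cL$ on power sums is a direct calculation, given in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:generator}
Recalling that $p_0=r$, define
\[T_{a,b}:=\frac{p_ap_b}r+\frac{\chi(p_{a+1}p_b+p_ap_{b+1})}{2r}-\frac{p_{a+1}p_{b+1}}n,\qquad T_a:=\frac{p_a+\chi p_{a+1}}r-\frac{p_{a+2}}n.\]
For $j,l\ge1$ we have $\cL p_j=-jp_j+j\sum_{a+b=j-2}(T_{a,b}+T_{j-2})$, where $a,b\ge0$, and $\Gamma(p_j,p_l)=2jl\,T_{j+l-2}$.
\end{lemma}

\begin{lemma}\label{lem:coef}
If $x$ is admissible, then $|b_\sigma(x)|\le2(2t^2u\omega/m)^t$ for all $\sigma\in\cM_t$.
\end{lemma}
\begin{proof}
For a polynomial $f$ in $q_1,\dots,q_t$, let $\norm f_\omega$ be the sum of the absolute values of its coefficients, each multiplied by $\omega$ to the weight of its monomial. This norm is submultiplicative, and $|f(x)|\le\norm f_\omega$ for admissible $x$. We claim that
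\begin{equation}\label{eq:small}\norm{(\cL+j)q_j}_\omega=O(\eta j^2\omega^j),\qquad\norm{\Gamma(q_j,q_l)}_\omega=O(\eta jl\,\omega^{j+l}),\end{equation}
for $j\le t$ and for $j+l\le t$ respectively. We have $\norm{p_a}_\omega\le\omega^a+r$ for $a\ge0$. With \eqref{eq:lowerparams}, this gives $\norm{T_{j-2}}_\omega\le6\eta\omega^j$ for $j\ge2$, which proves the second bound. It also gives $\norm{T_{a,b}}_\omega\le9\eta\omega^j+3r$ when $a+b=j-2$. As $r\le\eta\omega^4$, the first bound follows for $j\ge4$. It is trivial for $j=1$. For $j=2,3$ the centering of $q_j$ removes the large constant term:
\[T_{0,0}-r=\chi p_1-\frac{p_1^2}n,\qquad2T_{0,1}-\chi r=2p_1+\chi q_2+\frac{\chi p_1^2}r-\frac{2p_1p_2}n.\]
These have norms $O(\eta\omega^2)$ and $O(\eta\omega^3)$, which completes the proof of \eqref{eq:small}.

By the product rule and \eqref{eq:small}, a monomial $g$ of weight $s\le t$ satisfies $\norm{(\cL+s)g}_\omega=O(\eta s^2)\norm g_\omega$. Let $b_{\sigma,s}$ be the part of $b_\sigma$ of weight $s$, and let $N:=\max_\sigma\norm{b_\sigma}_\omega$. Then
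\[\sum_{s<t}(t-s)b_{\sigma,s}=(\cL+t)b_\sigma-\sum_{s\le t}(\cL+s)b_{\sigma,s}.\]
By \eqref{eq:eigen}, the right side has norm at most $(2t^2/n+O(\eta t^2))N\le N/2$. The left side has norm at least $\norm{b_\sigma}_\omega-\norm{b_{\sigma,t}}_\omega$. Hence $N\le2\max_\sigma\norm{b_{\sigma,t}}_\omega$, and Lemma~\ref{lem:b} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
The law of $\m X$ given $\mPi$ is the same under $\PP_x$ and $\QQ$. Replacing $f$ by $\E[f\mid\mPi]$ therefore preserves both means, and it does not increase the variance. By Fact~\ref{fact:fft}, applied to the random choice of basis $\m U$, this is a polynomial of degree at most $D$ in $\mPi$. Decompose it as in Lemma~\ref{lem:harm}.

For independent $S,S'$, the variable $\ip{\mXi_S}{\mXi_{S'}}=|S\cap S'|-m^2/n$ is a centered hypergeometric variable, and $m^2/n\ge1$. Bernstein's inequality, which holds for sampling without replacement, gives
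\[\norm{\E_S\,\mXi_S^{\otimes\sigma}}_2^2=\E\ip{\mXi_S}{\mXi_{S'}}^t\le(Ctm/\sqrt n)^t\]
for a universal $C$. Combining this with \eqref{eq:plantedmean} and Lemmas~\ref{lem:harm} and~\ref{lem:coef}, for $1\le t\le D$,
\[|\E_{\PP_x}f_t|\le t^t\cdot2\Big(\frac{2t^2u\omega}m\Big)^t\cdot\Big(\frac{Ctm}{\sqrt n}\Big)^{t/2}\cdot\sqrt2\Big(\frac n{\sqrt d}\Big)^t\sqrt{\E_\QQ f_t^2}.\]
Since $u\le\sqrt{md}/n$, the prefactor is at most $(O(D^{7/2})\,\omega n^{-1/4})^t\le(2D)^{-t}$. By orthogonality, $f_0=\E_\QQ f$ and $\E_\QQ f_t^2\le\Var_\QQ f$ for $t\ge1$. Summing over $t$ completes the proof.
\end{proof}

\subsection{From estimation to testing}

Under $\PP_x$ the rows outside $S$ are not quite independent. We repair this with a random change of basis, an explicit form of the Hunt--Stein argument \cite[Chapter 8]{LR05}. The next lemma is proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:folner}
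There is an efficiently samplable invertible upper triangular $\m L\in\R^{d\times d}$ with the following property. For every fixed upper triangular $\m J$ with positive diagonal and singular values in $[\frac14,2]$, the laws of $\m J\m L$ and $\m L$ are within total variation distance $0.01$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\PP:=\PP_x$ for $x$ from Lemma~\ref{lem:spectrum}. The first claim is Proposition~\ref{prop:four}. For the second, draw $\m L$, run the estimator on the rows of $\m X\m L$, and set $\hS_0:=\m L^{-\top}\hS\m L^{-1}$. The test answers $\PP$ if more than $k/3$ eigenvalues of $\hS_0$ are below $\frac12$. Under $\QQ$ the input is a clean sample from $\mathcal N(0,\m L^\top\m L)$, so the test is correct with probability at least $0.9$.

Under $\PP$, condition on $S$ and take the QR decomposition $\m X_{S^c}=\m O\m T$ of the rows outside $S$. By $O_S$-invariance, $\m O$ is a uniform orthonormal frame. Let $\m T_0$ be the triangular factor of an independent $(n-m)\times d$ Gaussian matrix. Then $\m G_0:=\m O\m T_0$ is a Gaussian matrix, and $\m X_{S^c}=\m G_0\m J$ for $\m J:=\m T_0^{-1}\m T$.

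We have $\m T^\top\m T=\m W^{1/2}\m U^\top(\id-\m P_S)\m U\m W^{1/2}$. The eigenvalues of $\m U^\top(\id-\m P_S)\m U$ lie in $[0.09,1]$, and $k$ of them are at most $0.1$. With probability $0.99$, the spectra of $\m W$ and $\m T_0^\top\m T_0$ lie in $[0.9n,1.1n]$. In that event the singular values of $\m J$ lie in $[\frac14,2]$, and $\m J^\top\m J$ has $k$ eigenvalues at most $\frac15$.

By Lemma~\ref{lem:folner}, there is a coupling with a copy $\m L'$ of $\m L$, independent of $(\m G_0,\m J,\m X_S)$, such that with probability at least $0.98$ this event holds and $\m J\m L=\m L'$. The input then has rows $\m G_0\m L'$ outside $S$ and $\m X_S\m J^{-1}\m L'$ in $S$. Given $\m L'$, the data set defined by these two formulas is a valid $\eps$-corrupted sample from $\mathcal N(0,\m L'^\top\m L')$: the adversary draws $(\m J,\m X_S)$ from its conditional law given $\m G_0$. The estimator succeeds on this data set with probability at least $0.9$.

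So with probability at least $0.88$, we have $v^\top\hS_0v\le2v^\top\m J^\top\m Jv$ on a subspace of codimension at most $k/3$, while $\m J^\top\m J$ has $k$ eigenvalues at most $\frac15$. Then $\hS_0$ has at least $2k/3$ eigenvalues at most $\frac25$, and the test answers $\PP$.
\end{proof}

We close with two remarks. First, the proof applies to any mixture of vectors $x$ satisfying Lemma~\ref{lem:spectrum}, and these form a set with nonempty interior. One should draw $x$ from a smooth law on this set when using $\PP$ as a candidate hard instance, since exactly known angles could be exploited by lattice methods as in \cite{ZSWB22}. Second, the covariances $\m L^\top\m L$ are very ill-conditioned. This is immaterial for affine-equivariant estimators, whose risk does not depend on $\Sig$. We have not determined whether an estimator promised that $\Sig$ is well-conditioned can lose fewer directions.

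\appendix

\section{Concentration and the minimax rate}\label{app:conc}

Both arguments in this appendix are standard.

\begin{lemma}\label{lem:conc}
In the setting of Theorem~\ref{thm:upper}, with probability at least $1-4e^{-d-3}$,
\[\Big\lVert\frac1n\sum_iY_iY_i^\top-\id\Big\rVert_\infty=O\Big(\sqrt{\frac dn}\Big)\quad\text{and}\quad\Big\lVert\frac1n\sum_iz_iY_iY_i^\top\Big\rVert_\infty=O\Big(\eps\log\eps^{-1}+\frac dn\Big)\]
for all $z\in[0,1]^n$ with $\sum_iz_i\le\lfloor2\eps n\rfloor$.
\end{lemma}
\begin{proof}
For a fixed set $S$ of size $s$, we have $\norm{\sum_{i\in S}(Y_iY_i^\top-\id)}_\infty=O(\sqrt{s(d+\tau)}+d+\tau)$ with probability at least $1-2e^{-\tau}$ \cite[Theorem 4.6.1]{Ver18}. The first claim is the case $S=[n]$, $\tau=d+3$. For the second, take $s=\lfloor2\eps n\rfloor$ and $\tau=d+3+\log\binom ns$, and apply a union bound. Every $z$ is a convex combination of indicators of sets of size at most $s$.
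\end{proof}

\textbf{The rate $\eps+\sqrt{d/n}$ is necessary.} Let $c\ge2$. It suffices to consider $p=1$ and $\frac12\id\preceq\Sig\preceq2\id$, where $\err_1(\hS)$ is within a constant factor of $\frac1d\norm{\hS^{-1}-\Sig^{-1}}_1$. An adversary who zeroes each sample of $\mathcal N(0,\id)$ with probability $\eps/100$ stays within budget with probability $0.99$. The result is a clean sample from a sub-Gaussian law with covariance $(1-\eps/100)\id$, so the error is $\Omega(\eps)$ with constant probability.

Next, scaled sign matrices provide $e^{\Omega(d^2)}$ symmetric matrices $\m Z$ with $\norm{\m Z}_\infty\le1$ and pairwise Schatten-$2$ distances $\Omega(\sqrt d)$, hence Schatten-$1$ distances $\Omega(d)$. Gaussian samples with $\Sig^{-1}=\id+\tau\m Z$ have pairwise divergence $O(n\tau^2d)$. Fano's inequality, with $\tau$ a small multiple of $\sqrt{d/n}$, gives error $\Omega(\sqrt{d/n})$. For bounded $d$, two hypotheses suffice.

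\section{Deferred proofs from Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:harm}}

The orthogonal complement of the traceless tensors is spanned by tensors carrying $\id$ in two slots. Contracting such a tensor with $\mPi^{\otimes t}$ gives a polynomial of degree at most $t-1$, because $\mPi^2=\mPi$ and $\Tr\mPi=d$. Induction on the degree gives the decomposition. We average $F_t$ over the $2^tt!$ slot permutations fixing $\iota$, which keeps it traceless and does not change $f_t$.

For $s\le2D$, Fact~\ref{fact:fft} lets us write
\[\E_\QQ\mPi^{\otimes s}=\Big(\frac dn\Big)^s\sum_{\pi\in\cM_s}c_\pi\,d^{-\dist(\iota,\pi)}\,\id^{\otimes\pi}.\]
Pairing with $\id^{\otimes\sigma}$, and using $\ip{\mPi^{\otimes s}}{\id^{\otimes\sigma}}=d^{|\iota\vee\sigma|}$ and $\ip{\id^{\otimes\pi}}{\id^{\otimes\sigma}}=n^{|\pi\vee\sigma|}$, gives
\[\sum_\pi c_\pi\,n^{-\dist(\pi,\sigma)}d^{\dist(\iota,\sigma)-\dist(\iota,\pi)}=1.\]
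By the triangle inequality and \eqref{eq:count}, $|c_\sigma-1|\le(e^{s^2d/n}-1)\max_\pi|c_\pi|\le\frac13\max_\pi|c_\pi|$. Hence every $c_\pi$ lies in $[\frac12,\frac32]$.

Now $\E_\QQ f_tf_{t'}=\ip{F_t\otimes F_{t'}}{\E_\QQ\mPi^{\otimes(t+t')}}$. By tracelessness, a pairing contributes only if it matches the slots of $F_t$ bijectively to those of $F_{t'}$. This proves orthogonality. For $t=t'\ge1$, such a pairing $\pi$ is a permutation $g$ of $[2t]$, and $\dist(\iota,\pi)=t+\dist(\iota,g\iota)$, the latter distance being taken in $\cM_t$. Its contraction has magnitude at most $\norm{F_t}_2^2$, and equals $\norm{F_t}_2^2$ if $g\iota=\iota$. Using \eqref{eq:count} again,
\[\E_\QQ f_t^2\ge2^tt!\Big(\frac d{n^2}\Big)^t\norm{F_t}_2^2\Big(\frac12-\frac32\big(e^{t^2/d}-1\big)\Big)\ge\frac12\Big(\frac d{n^2}\Big)^t\norm{F_t}_2^2.\]
The case $t=0$ is immediate.\qed

\subsection{Proof of Lemma~\ref{lem:generator}}

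Of the two subspaces $\R^S$ and $\mathrm{range}(\mPi)$, let $\m V\in\R^{n\times r}$ be an orthonormal basis of the smaller, and let $\mTh+\alpha\id$ be the projection onto the larger. Then $\Tr\mTh=0$ and $\mTh^2=\alpha(1-\alpha)\id+(1-2\alpha)\mTh$. Choose the columns $v_a$ of $\m V$ so that $\m M:=\m V^\top\mTh\m V/u=\mathrm{diag}(\mu)$. Up to the sign of $s$, the flow along $\m E$ replaces $\mTh$ in this formula by $e^{-s\m E}\mTh e^{s\m E}$, and $p_j=\Tr\m M^j$ throughout.

Since $\sum_{\m E}\m E\mTh\m E=\mTh$, we have $\sum_{\m E}(\mTh\m E^2-2\m E\mTh\m E+\m E^2\mTh)=-2n\mTh$, so $\frac1{2n}\sum_{\m E}\partial_{\m E}^2\m M=-\m M$. Also $u\,\partial_{\m E}\m M_{ab}=(\mTh v_a)^\top\m Ev_b+(\mTh v_b)^\top\m Ev_a$. The identity
\[\sum_{\m E}(y^\top\m Ez)(y'^\top\m Ez')=\ip y{y'}\ip z{z'}-\ip y{z'}\ip z{y'}\]
then shows that $\sum_{\m E}\partial_{\m E}\m M_{aa}\,\partial_{\m E}\m M_{bb}=0$ for $a\ne b$, and that for all $a,b$,
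\[\frac1{2n}\sum_{\m E}(\partial_{\m E}\m M_{ab})^2=(1+\delta_{ab})\Big(\frac1r+\frac{\chi(\mu_a+\mu_b)}{2r}-\frac{\mu_a\mu_b}n\Big).\]
Both claims follow by substituting these into
\[\partial_{\m E}p_j=j\sum_a\mu_a^{j-1}\partial_{\m E}\m M_{aa},\qquad\partial_{\m E}^2p_j=j\Tr(\m M^{j-1}\partial_{\m E}^2\m M)+j\sum_{h+h'=j-2}\ \sum_{a,b}\mu_a^h\mu_b^{h'}(\partial_{\m E}\m M_{ab})^2.\]
In the last sum, the two summands of $1+\delta_{ab}$ produce $T_{h,h'}$ and $T_{j-2}$ respectively.\qed

\subsection{Proof of Lemma~\ref{lem:folner}}

Let $R:=300d^2$ and $\ell_a:=e^{2R(d-a)}$. For $a\le b$, draw the entries $\m L_{ab}$ independently, with density $1/(Rz)$ on $[\ell_a,e^R\ell_a]$. Their logarithms are $O(d^3)$, so the magnitudes involved take polynomially many bits.

Condition on the rows of $\m J\m L$ below row $a$. Since $\m J$ is upper triangular and invertible, this is the same as conditioning on those rows of $\m L$. The entries of row $a$ are then independent and have the form $\m J_{aa}\m L_{ab}+h_{ab}$, where $\m J_{aa}\in[\frac14,2]$ and $|h_{ab}|\le2de^{-R}\ell_a\le\ell_a$. Scaling by $\m J_{aa}$ moves the law of $\m L_{ab}$ by at most $(\log4)/R$ in total variation. Its density is unimodal and bounded by $1/(R\ell_a)$, so shifting by $h_{ab}$ moves it by at most $1/R$. Revealing the rows from the bottom up, the total distance is at most $3d^2/R=0.01$.\qed

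\end{document}
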